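# The Price of Bridging Graph Worlds: A Square-Root Law for Siamese Approximation of Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural approximations of the Gromov-Wasserstein (GW) distance, such as NeuralGW, embed two graphs separately and predict their distance from the embeddings. We ask how large the embeddings must be if one model is to work on every domain. We consider graphs with $n$ nodes and maximum degree $\Delta\ge\log^2 n$, with uniform weights and adjacency costs, and allow an error of $\epsilon\Delta/n$ in the squared distance. We prove that for every $\delta>0$ there is a constant $\epsilon>0$ at which, for large $n$, any such model needs $n^{1-\delta}\sqrt\Delta$ bits per graph. This holds for arbitrary randomized encoders and prediction heads, although the output is only one number. At a sufficiently small inverse-polylogarithmic $\epsilon$, and for degrees above a polylogarithmic threshold, the optimal length is $\widetilde\Theta(n\sqrt\Delta)$. In contrast, polylogarithmically many bits per node suffice if the two graphs are drawn independently from a domain known to the head. Both upper bounds allow the head unlimited computation. The results also hold for the graph edit distance.

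## 1 Introduction

Retrieving, clustering, and classifying graphs all require a way to compare graphs whose nodes are not aligned. The Gromov-Wasserstein (GW) distance (Mémoli, 2011) does this by optimizing over couplings of the node sets. With adjacency costs it is the fractional version of the graph edit distance, and it is NP-hard to compute (Breitung et al., 2026).

A common response is to learn the distance. Models such as SimGNN (Bai et al., 2019) and GREED (Ranjan et al., 2022) are *Siamese*: each graph passes through an encoder on its own, and a head compares the results. NeuralGW (*Bridging Graph Worlds*, n.d.) applies this design to GW. Its authors argue that pooling a graph into one vector discards too much, so they keep a $d$-dimensional vector for every node. They then test the model both on its training domain and on other domains, with mixed results in the second case.

This raises a question that no particular architecture can settle: *how much must each node store for one model to work on all domains?* Existing analyses concern the expressive power of message passing (Xu et al., 2019) or the distortion of Euclidean embeddings (Blum-Smith et al., 2025; Shivottam & Mishra, 2026). They do not limit a general head that sees all node embeddings. Lower bounds for ordinary two-party communication cannot go far either, because $\widetilde{\mathcal O}(n)$ bits about one graph suffice when the other is known in full.

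We show that the answer is essentially the square root of the degree. Here accuracy $\epsilon$ means additive error $\epsilon\Delta/n$ in $\mathrm{GW}^2$, on graphs with $n$ nodes and maximum degree $\Delta\ge\log^2n$. Our contributions are the following.

- We prove a lower bound of $n^{1-\delta}\sqrt\Delta$ bits at a constant accuracy $\epsilon(\delta)$. For dense graphs this is $n^{3/2-\delta}$. To our knowledge, no superlinear bound for randomized codes was known for estimating the GW distance or the edit distance.
- We show that neighbor sampling attains $\widetilde{\mathcal O}(n\sqrt\Delta/\epsilon)$ bits. For $\epsilon=\log^{-13}n$ and $\Delta\ge\log^{22}n$, this is optimal up to logarithmic factors.
- We separate in-domain from cross-domain prediction. For independent graphs from a known domain, $\mathcal O(\epsilon^{-2}\log^2n)$ bits per node suffice, and only the head depends on the domain.

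The upper bounds adapt known ideas and do not restrict running time. The lower bound is the main result. Section 2 gives background, Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminary Knowledge

### 2.1 Gromov-Wasserstein Distance

Let $\mathbb G_{n,\Delta}$ be the set of simple graphs on $[n]$ with maximum degree at most $\Delta$. Throughout, $n\ge3$ and logarithms are natural. For graphs $G,G'$ with adjacency matrices $A,A'$ and edge sets $E,E'$,

$$\mathrm{GW}^2(G,G')=\frac1{n^2}\min_P\sum_{u,v,u',v'}(A_{uv}-A'_{u'v'})^2P_{uu'}P_{vv'},$$

where $P$ ranges over doubly stochastic matrices. Define the overlap

$$\mathrm{ov}(P,Q)=\sum_{u,v,u',v'}A_{uv}A'_{u'v'}P_{uu'}Q_{vv'}.$$

Expanding the square gives the normalized distance

$$\mathsf D(G,G'):=\frac n\Delta\,\mathrm{GW}^2(G,G')=\frac2{n\Delta}\Big(|E|+|E'|-\max_P\mathrm{ov}(P,P)\Big)\in[0,2].\tag{1}$$

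Restricting $P$ to permutation matrices gives $2\,\mathrm{GED}(G,G')/(n\Delta)$, where GED is the least number of edge edits that make the graphs isomorphic. All our results and proofs apply to both versions of $\mathsf D$.

### 2.2 Siamese Models

An *$s$-bit Siamese model*, with $s\ge1$, consists of a random seed $\zeta$, an encoder $h_\zeta:\mathbb G_{n,\Delta}\to\{0,1\}^s$, and a head $g_\zeta$. Its prediction is

$$\widehat{\mathsf D}(G,G')=g_\zeta\big(h_\zeta(G),h_\zeta(G')\big).$$

Both maps are arbitrary. The seed is independent of the inputs and may contain random features, training data, and trained weights. The model is *$\epsilon$-accurate* if for every $G,G'\in\mathbb G_{n,\Delta}$,

$$\Pr_\zeta\big(|\widehat{\mathsf D}(G,G')-\mathsf D(G,G')|\le\epsilon\big)\ge2/3 .$$

### 2.3 Gaussian Analysis

Let $(Y_e,Y'_e)$ be independent pairs of standard Gaussians, the pair $e$ having correlation $\kappa_e$. Let $H_\alpha$ be the orthonormal multivariate Hermite polynomials. We use four classical facts (Price, 1958; Janson, 1997).

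- **Orthogonality.** $\mathbb E[H_\alpha(Y)H_{\alpha'}(Y')]=\mathbf 1\{\alpha=\alpha'\}\,\kappa^\alpha$, where $\kappa^\alpha=\prod_e\kappa_e^{\alpha_e}$.
- **Price's formula.** If $f,f'$ are smooth with bounded derivatives, then $\partial_{\kappa_e}\mathbb E[f(Y)f'(Y')]=\mathbb E[\partial_ef(Y)\,\partial_ef'(Y')]$.
- **Hypercontractivity.** If $f_k$ is the degree-$k$ Hermite part of $f$ and $p\ge2$, then $\|f_k\|_p\le(p-1)^{k/2}\|f_k\|_2$ and $\|f_k\|_2\le(p-1)^{k/2}\|f\|_{p/(p-1)}$.
- **Wick's formula.** Write $:\!Y_{e_1}\cdots Y_{e_k}\!:\ =\sqrt{\alpha!}\,H_\alpha(Y)$, where $\alpha$ counts the occurrences of each index. The expectation of a product of such monomials is the number of pairings of all their positions in which each pair has equal indices and joins two different monomials.

## 3 The Square-Root Law

### 3.1 Motivation

A *domain* is a distribution $\mathcal D$ on $\mathbb G_{n,\Delta}$. A model transfers across domains if the same encoder and head satisfy

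$$\mathbb E_\zeta\,\mathbb E_{G,G'\sim\mathcal D}\big|\widehat{\mathsf D}(G,G')-\mathsf D(G,G')\big|\le\epsilon\qquad\text{for every }\mathcal D.\tag{2}$$

Taking $\mathcal D$ uniform on two graphs and applying Markov's inequality shows that (2) implies $12\epsilon$-accuracy. Likewise, a model that predicts GW within a factor $1\pm\epsilon$, for $\epsilon\le1$, becomes $6\epsilon$-accurate after squaring and rescaling. A lower bound for accurate models therefore covers both goals.

Such a bound faces three obstacles.

- The output is a single number, so the model need not recover an alignment.
- One graph can be compressed to $\widetilde{\mathcal O}(n)$ bits. The proof must use the fact that both are compressed.
- Correlated graphs have correlated degrees, subgraph counts, and node signatures. Encoders can use these to coordinate, so their codes may be far from independent.

### 3.2 Model Architecture

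We first give the models against which the lower bound is measured. In both, each node stores its degree and a random sample of its neighbors.

**Proposition 1** (Cross-domain prediction). *For $0<\epsilon<1$ and $\log n\le\Delta\le n$, there is an $\epsilon$-accurate model with*
$$s=\mathcal O\big(\epsilon^{-1}n\sqrt\Delta\,\log^{3/2}n\big).$$
*Its failure probability on each pair is at most $1/n$.*

**Proposition 2** (In-domain prediction). *For $0<\epsilon<1$, there is an encoder with $s=\mathcal O(\epsilon^{-2}n\log^2n)$ and the following property. For every domain $\mathcal D$, there is a head such that $|\widehat{\mathsf D}-\mathsf D|\le\epsilon$ with probability at least $1-1/n$ over the seed and independent $G,G'\sim\mathcal D$.*

Both are proved in Appendix A. We make no claim about the running time of these heads or about the data needed to learn the second one.

### 3.3 Code Length Lower Bound

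**Theorem 1** (Square-root law). *There is an absolute constant $r_0$ such that the following holds. Let $r\ge r_0$ be even and let $r^{20}\log n\le\Delta\le n$. Every $r^{-12}$-accurate Siamese model on $\mathbb G_{n,\Delta}$ has*

$$s\ \ge\ r^{-5}\,n^{1-4/r}\sqrt\Delta .$$

Taking $r$ constant, or $r\in[\log n,\log n+2)$, and using Proposition 1 gives the two regimes.

**Corollary 1.**

1. *For every $\delta>0$ there is $\epsilon>0$ such that, for large $n$ and $\log^2n\le\Delta\le n$, every $\epsilon$-accurate model has $s\ge n^{1-\delta}\sqrt\Delta$.*
2. *For $\epsilon=\log^{-13}n$ and $\log^{22}n\le\Delta\le n$, the least code length of an $\epsilon$-accurate model is $\widetilde\Theta(n\sqrt\Delta)$.*

The proof, in Appendix B, constructs two explicit distributions on pairs of graphs. They have different distances, but no short codes distinguish them. Thus even training on these pairs does not help.

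The construction gives nodes hidden angles. Corresponding edges of $G$ and $G'$ are weakly correlated, according to the cosine of the angle between their endpoints. Candidate matches form hidden chains, and the optimal alignment depends on the joint law of the $r$ angles along a chain. The two distributions agree on any $r-1$ of these angles.

Distinguishing the distributions therefore requires an $r$-th order form of Fisher information. A reflection symmetry cancels every term of its Hermite expansion except those containing $r$ disjoint paths. A moment bound shows that each path costs a factor of almost $\Delta$. Each graph contributes a factor of about $s/n$ per angle, so the information is negligible until $(s/n)^2$ approaches $\Delta$.

### 3.4 Complexity Analysis

Table 1: Bits per node at a small constant accuracy $\epsilon(\delta)$, for $\Delta\ge\log^2n$.

| Setting | Bits per node |
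|---|---|
| One graph encoded, the other known | $\mathcal O(\log^2n)$ |
| Both encoded, independent graphs from a known domain | $\mathcal O(\log^2n)$ |
| Both encoded, one model for all domains | between $n^{-\delta}\sqrt\Delta$ and $\widetilde{\mathcal O}(\sqrt\Delta)$ |

Theorem 1 also bounds the width of real-valued networks.

**Corollary 2** (Width). *For every $\delta>0$ there is $\epsilon>0$ such that the following holds for large $n$ and $\log^2n\le\Delta\le n$. Suppose an $\epsilon$-accurate model uses node embeddings in $[-\rho,\rho]^{n\times d}$ and a head that is $L$-Lipschitz in the maximum norm. Then*
$$d\,\log(2+L\rho)\ge n^{-\delta}\sqrt\Delta .$$

*Proof.* Round every entry with error at most $\epsilon/L$. The result is $2\epsilon$-accurate and uses $\mathcal O(nd\log(2+L\rho/\epsilon))$ bits. Apply Corollary 1 with $\delta/2$. $\square$

For NeuralGW on dense graphs with polynomially bounded $L\rho$, reaching this accuracy requires width $n^{1/2-\delta-o(1)}$. More layers, more kernels, and other positional encodings cannot remove the requirement. The width in its $\mathcal O(dn^2)$ inference cost must therefore grow with $n$.

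There is also a consequence for property testing. The answers to non-adaptive queries form a code. Hence a non-adaptive algorithm that estimates the edit distance of two unknown graphs within $\epsilon(\delta)n^2$ needs $n^{3/2-\delta}$ adjacency queries.

## 4 Related Work

### 4.1 Query and Communication Bounds for Graph Comparison

Fischer & Matsliah (2008) showed that testing isomorphism of two unknown graphs with one-sided error takes $\widetilde\Theta(n^{3/2})$ queries. Proposition 1 adapts their sampling idea to couplings and to sparse graphs. Their lower bound relies on one-sided error: with two-sided error, $n^{1+o(1)}$ queries suffice (Onak & Sun, 2018). Chakraborty et al. (2021) related tolerant isomorphism testing to the earth mover's distance, both for queries against a known graph and for two-party communication. Theorem 1 allows two-sided error and encoders that read their whole input.

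Proposition 2 is an instance of the principle that one-way protocols can be made simultaneous under product distributions (Kremer et al., 1999; Bar-Yossef et al., 2002).

### 4.2 Lower Bound Methods

Hiding an $r$-wise constraint in random groups comes from the hidden matching and hypermatching problems (Gavinsky et al., 2007; Verbin & Yu, 2011), as does our use of hypercontractivity for short codes. Bury & Schwiegelshohn (2015) applied these problems to matching size. They are hard for one-way protocols, whereas ours is not. Barnes et al. (2020) used Fisher information under communication constraints, and Bogdanov & Mossel (2011) bounded the agreement obtainable from weakly correlated data.

Bounding a polynomial random matrix through flattenings of its coefficients goes back to Haagerup & Pisier (1993). See Ahn et al. (2016) for the role of disjoint paths and Bandeira et al. (2024) for a general treatment. Lemma 1 uses an identity of Kac (1954). Our additions are the angle construction and the argument that combines reflection symmetry with these tools to control two arbitrary, correlated codes.

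## 5 Conclusion

At sufficiently high accuracy, a Siamese model of the GW distance needs about $\sqrt\Delta$ bits per node to work on all domains. A head tailored to one domain needs only polylogarithmically many for independent pairs.

The results are asymptotic, and their constants are too large to say anything about current benchmarks. At a fixed accuracy, a factor $n^\delta$ remains between the bounds. The lower bound covers small relative errors, but our upper bounds are additive.

## A Proofs for Propositions 1 and 2

We repeatedly use the following observation. By Birkhoff's theorem, a bound on a bilinear form that holds for all pairs of permutation matrices holds for all pairs of doubly stochastic matrices. Below, $C$ is a large absolute constant.

*Proof of Proposition 1.* Let $p=\min\{1,C\epsilon^{-1}\sqrt{\log n/\Delta}\}$. The seed consists of independent sets $\Omega,\Omega'\subseteq[n]^2$, each containing every ordered pair independently with probability $p$. Node $u$ stores its degree, its neighbors $v$ with $(u,v)\in\Omega$, and those with $(u,v)\in\Omega'$. We truncate each list at length $C(p\Delta+\log n)$. By Chernoff's bound, the probability that any list is truncated is at most $n^{-2}$.

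The head computes

$$\widehat{\mathrm{ov}}(P,Q)=p^{-2}\sum_{(u,v)\in\Omega}\ \sum_{(u',v')\in\Omega'}A_{uv}A'_{u'v'}P_{uu'}Q_{vv'}$$

and substitutes it into (1). This is exact if $p=1$. Otherwise, for permutations $P,Q$, the variable $p^2\widehat{\mathrm{ov}}(P,Q)$ is binomial with $\mathrm{ov}(P,Q)\le n\Delta$ trials and success probability $p^2$. Bernstein's inequality gives

$$\Pr\big(|\widehat{\mathrm{ov}}-\mathrm{ov}|>\epsilon n\Delta/2\big)\le2e^{-\epsilon^2p^2n\Delta/10}.$$

A union bound over the $(n!)^2$ pairs finishes the proof. $\square$

*Proof of Proposition 2.* Use the same encoder with a single set $\Omega$ and $p=\min\{1,C\epsilon^{-2}\log n/\Delta\}$. Given $h(G)$ and all of $G'$, estimate the overlap by restricting $(u,v)$ to $\Omega$ and dividing by $p$. The same argument gives an estimator $\widetilde{\mathsf D}(h(G),G')$ whose error, for each fixed pair, exceeds $\epsilon/3$ with probability at most $1/(3n)$. This is the first row of Table 1.

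The head draws $G''$ from $\mathcal D$ conditioned on $h(G'')=h(G')$ and outputs $\widetilde{\mathsf D}(h(G),G'')$. The triple $(G,G'',\Omega)$ has the same law as $(G,G',\Omega)$. Thus, with probability at least $1-1/n$, each approximation in

$$\widetilde{\mathsf D}(h(G),G'')\approx\mathsf D(G,G'')\approx\widetilde{\mathsf D}(h(G''),G)=\widetilde{\mathsf D}(h(G'),G)\approx\mathsf D(G,G')$$

has error at most $\epsilon/3$. $\square$

## B Proof of the Lower Bound in Theorem 1

We define two distributions, show that their distances differ, and show that their short codes are almost identically distributed. All implicit constants are absolute, and $r_0$ is sufficiently large.

### B.1 The Two Distributions

Set

$$m=\lfloor\Delta/r^7\rfloor,\qquad B=\Big\lfloor\frac n{4rm}\Big\rfloor,\qquad M=mB,\qquad b=\frac1{128r},\qquad\eta=r^{-5}.$$

The hypotheses give

$$\eta^2m\ge r^2\log n,\qquad B\ge2/\eta,\qquad n/8\le rM\le n/4.\tag{3}$$

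**Nodes.** There are layers $R_0,\dots,R_r$ of $M$ *rows* each. Put $R=R_1\cup\dots\cup R_r$. Each layer except $R_0$ is split into $B$ *clusters* of $m$ rows. Each cluster $K$ has its own set $C_K$ of $m$ *angle columns* and its own $m$ *plain columns*. There is also a set $C_{\rm link}$ of $M$ *link columns*. This uses $(3r+2)M\le n$ nodes, and the rest are isolated.

A *cell* is a pair $e=(x,c)$, where $x$ is a row and $c$ is one of the $2m$ columns of its cluster.

**Hidden maps.** Let $\Gamma=\prod_K\mathrm{Sym}(K)\times\mathrm{Sym}(C_K)$. This group fixes all other nodes and acts on cells. Draw $\sigma\in\Gamma$ uniformly. Independently, let $\lambda$ consist of independent uniform bijections $R_\ell\to R_{\ell-1}$ for $1\le\ell\le r$.

A *chain* is a tuple $(x_1,\dots,x_r)\in R_1\times\dots\times R_r$ with $\sigma x_\ell=\lambda x_{\ell+1}$ for $\ell<r$. The $M$ chains partition $R$.

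**Hidden angles.** Let $J_0(u)=\mathbb E e^{\mathrm iu\cos t}$ for a uniform angle $t$. This is the Bessel function, and we let $j_0\approx2.405$ be its first positive zero. Let $\nu_0$ be the uniform law on $r$ angles, and let $\nu_1$ have density

$$1-\cos\Big(j_0\sum_{\ell=1}^r\cos t_\ell\Big)=1-\mathrm{Re}\prod_{\ell=1}^re^{\mathrm ij_0\cos t_\ell}\tag{4}$$

with respect to $\nu_0$. Since $J_0(j_0)=0$, any $r-1$ coordinates are independent and uniform under $\nu_1$.

Each angle column $c$ receives an independent uniform angle $\omega_c$. The rows of each chain receive angles $t_x$, independently across chains. Their joint law is $\nu_0$ in the distribution $\mu_0$ and $\nu_1$ in the distribution $\mu_1$. This is the only difference between $\mu_0$ and $\mu_1$.

**Cell edges.** For a cell $e=(x,c)$, put

$$b_e=\begin{cases}b,&c\text{ plain},\\ (b/r)\cos(t_x-\omega_c),&c\text{ an angle column},\end{cases}\qquad\kappa_e=2\sin(2\pi b_e).$$

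Then $|\kappa_e|\le1/(8r)$. Draw independent pairs of standard Gaussians $(Y_e,Y'_{\sigma e})$ with correlation $\kappa_e$, and further independent standard Gaussians $W_e,W'_e$. The cell $e$ is an edge of $G$ if $Y_e+W_e>0$, and an edge of $G'$ if $Y'_e+W'_e>0$.

The positivity indicators of two centered Gaussians with correlation $\varrho$ have covariance $\arcsin(\varrho)/(2\pi)$. Hence, given the hidden maps and angles, $\mathrm{Cov}(A_e,A'_{\sigma e})=b_e$.

**Link edges.** Let $q=(1/2+b)/B$. Independently for each $x\in R$ and $c\in C_{\rm link}$, with probability $q$, add both the edge $(x,c)$ to $G$ and the edge $(\lambda x,c)$ to $G'$. Let $X$ and $X'$ be the link edge sets of the two graphs. Each of them, taken alone, is independent of the hidden maps.

### B.2 The Distances Differ

Define

$$\Phi(w_1,\dots,w_r)=\max_{0\le j\le r}\sum_{\ell>j}w_\ell,\qquad v_i=\mathbb E_{\nu_i}\Phi(\cos t_1,\dots,\cos t_r).$$

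**Lemma 1.** $v_1-v_0\ge r^{-3/2}/(12\pi)$.

*Proof.* Put $w_\ell=\cos t_\ell$ and $S=\sum_\ell w_\ell$, and define $\Phi$ in the same way for $r-1$ arguments. If $S\le0$, then $\Phi(w)=\Phi(w_2,\dots,w_r)$. If $S>0$, then $\Phi(w)=w_r+\Phi(w_1,\dots,w_{r-1})$. Both laws are exchangeable, so under either one

$$\mathbb E\Phi(w)=\mathbb E\Phi(w_1,\dots,w_{r-1})+\mathbb E[S_+]/r .$$

The first term is the same under both laws, and $\mathbb ES=0$ under both. Therefore $v_1-v_0=-\mathbb E_{\nu_0}[|S|\cos(j_0S)]/(2r)$.

Now use $|S|=\pi^{-1}\int_{\mathbb R}(1-\cos uS)\,u^{-2}\,du$ and $\mathbb E_{\nu_0}\cos(uS)=J_0(u)^r$. Since $J_0(j_0)=0$,

$$v_1-v_0=\frac1{2\pi r}\int_{\mathbb R}\frac{J_0(u)^r}{(u-j_0)^2}\,du .$$

The integrand is nonnegative because $r$ is even. Since $J_0(u)\ge1-u^2/4$, it is at least $1/12$ for $|u|\le r^{-1/2}$. $\square$

**Lemma 2** (Distance gap). *There is a number $D_*$ such that $\mathsf D>D_*+r^{-12}$ under $\mu_0$ and $\mathsf D<D_*-r^{-12}$ under $\mu_1$. In each case the inequality holds, and both graphs lie in $\mathbb G_{n,\Delta}$, with probability at least $0.99$.*

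*Proof.* Call a quantity *negligible* if it is $\mathcal O(\eta rMm)$. By (3), each probabilistic estimate below fails with probability $\mathcal O(1/n)$.

**1) Typical events.** By Chernoff's bound, all degrees are at most $rm\le\Delta$. Also, $|E|$ and $|E'|$ are negligibly far from their common mean $rMm(3/2+b)$.

By Hoeffding's bound for sampling without replacement,

$$|\lambda(K)\cap K'|\le\eta m\qquad\text{for all clusters }K,K'.\tag{5}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the angles in each $C_K$ is within $\eta$ of the uniform one. Thus every function of total variation $\mathcal O(1)$ has its average over these angles within $\mathcal O(\eta)$ of its uniform mean.

**2) Concentration of the overlap.** Condition on the hidden maps and angles, and let $\overline{\mathrm{ov}}$ be the conditional mean of $\mathrm{ov}$. The graphs are now functions of independent sources, one for each cell and one for each possible link edge.

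For permutations $P,Q$, we have $\mathrm{ov}(P,Q)=\sum_{u,v}A_{uv}A'_{P(u)Q(v)}$. Each term uses at most two sources, and each source affects at most four terms. The terms therefore split into seven classes of independent Bernoulli variables, each class having total mean at most $4rMm$.

By Bernstein's inequality, a class deviates by more than $\eta rMm$ with probability at most $2e^{-\eta^2rMm/9}\le2n^{-3n}$. A union bound and Birkhoff's theorem show that $\mathrm{ov}-\overline{\mathrm{ov}}$ is negligible for all doubly stochastic $P,Q$ at once.

**3) The mean overlap.** Let $N(u)$ be the set of nodes that form a cell with $u$, so $|N(u)|\le2m$. Write $P(U,U')=\sum_{u\in U,u'\in U'}P_{uu'}$. Splitting each expectation into a product of means and a covariance gives, up to a negligible error,

$$\begin{aligned}\tfrac12\overline{\mathrm{ov}}(P,P)={}&\frac14\sum_{x\in R}\sum_uP_{xu}\,P(N(x),N(u))+\sum_{x\in R}P_{x,\sigma x}\sum_{c\in N(x)}b_{(x,c)}P_{c,\sigma c}\\&+q(1-q)\sum_{x\in R}P_{x,\lambda x}\sum_{c\in C_{\rm link}}P_{cc}.\end{aligned}\tag{6}$$

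Two kinds of terms were omitted. Products of means that involve a link edge total $\mathcal O(q\,rMm)$. Covariances that match an edge to its partner with the endpoints reversed total $\mathcal O(rM)$, because the rows of $P$ sum to one.

Define

$$z_K=\frac\pi m\sum_{c\in C_K}P_{c,\sigma c}\,e^{\mathrm i\omega_c},\qquad w_x=\mathrm{Re}\big(e^{\mathrm it_x}\overline{z_K}\big)\quad(x\in K).$$

The angle columns contribute exactly $bm\,w_x/(\pi r)$ to the inner sum of the second term of (6). The function $(\cos(\omega-\varphi))_+$ has mean $1/\pi$ for every $\varphi$, so step 1 gives $|z_K|\le1+\mathcal O(\eta)$.

**4) Upper bound under $\mu_0$.** Fix an $\eta$-net of the unit disc with at most $9/\eta^2$ points. Moving every $z_K$ to the net has negligible cost and ensures $|w_x|\le1$.

By (5), $\sum_{x\in K}P(N(x),N(\lambda x))\le2\eta m^2$ for every cluster $K$. So the first term of (6) is at most $\frac m2\sum_x(1-P_{x,\lambda x})$, up to a negligible error. The third term is at most $m(1/2+b)\sum_xP_{x,\lambda x}$. Hence, up to a negligible error,

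$$\tfrac12\overline{\mathrm{ov}}(P,P)\le\frac{rMm}2+bm\sum_{x\in R}\Big[P_{x,\lambda x}+\Big(1+\frac{w_x}{\pi r}\Big)P_{x,\sigma x}\Big].$$

On one chain, these entries of $P$ form a fractional matching of the path

$$\lambda x_1,\ x_1,\ \sigma x_1=\lambda x_2,\ x_2,\ \dots,\ x_r,\ \sigma x_r,$$

whose nodes alternate between $G'$ and $G$. The path is bipartite, so the maximum weight is attained by an integral matching. A matching with fewer than $r$ edges has weight less than $r$. A matching with $r$ edges uses $\lambda$ on an initial segment of the chain and $\sigma$ on the rest. The maximum is therefore $r+\Phi(w_{x_1},\dots,w_{x_r})/(\pi r)$.

Fix the hidden maps and a choice of net points. The $M$ values of $\Phi$ are then independent and lie in $[0,r]$. The mean of each is convex in the $r$ relevant variables $z_K$, and it equals $v_0$ when they all have modulus one. So it is at most $v_0$.

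By Hoeffding's inequality, the sum of these values exceeds $M(v_0+\eta r)$ with probability at most $e^{-2\eta^2M}$. By (3), we may take a union bound over all $(9/\eta^2)^{rB}$ choices. Thus

$$\tfrac12\max_P\mathrm{ov}(P,P)\le Mm\Big[r\big(\tfrac12+b\big)+\frac{b\,v_0}{\pi r}+\mathcal O(r^{-4})\Big].\tag{7}$$

**5) Lower bound under $\mu_1$.** We build a permutation $P$. On each chain, use the best matching for the weights $w_x=\cos t_x$. Fix all plain and link columns. Send each angle column with $\cos\omega_c>0$ to $\sigma c$. Send the other columns of $C_K$ bijectively to the unused columns of $C_K$, avoiding $c\mapsto\sigma c$. This is possible because there are at least two of them. Complete $P$ arbitrarily.

Then $P(N(x),N(\sigma x))=2m$ for all $x\in R$, and $z_K=1+\mathcal O(\eta)$ by step 1. Equation (6) and Hoeffding's inequality give

$$\tfrac12\mathrm{ov}(P,P)\ge Mm\Big[r\big(\tfrac12+b\big)+\frac{b\,v_1}{\pi r}-\mathcal O(r^{-4})\Big].\tag{8}$$

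By Lemma 1, the right side of (8) exceeds that of (7) by $\Omega(r^{-7/2}Mm)$. Since $Mm\ge n\Delta/(16r^8)$, equation (1) turns this into a gap of $\Omega(r^{-23/2})$ in $\mathsf D$. This exceeds $3r^{-12}$ for large $r_0$. As (8) uses a permutation, the gap holds for the edit distance too. $\square$

### B.3 Two Technical Lemmas

Fix a deterministic $s$-bit encoder $h$ defined on all graphs on $[n]$. Given the link edges $X$, let

$$f_a(y)=\Pr_W\big(h(G)=a\mid Y=y\big).$$

We discard codes $a$ with $f_a\equiv0$. The other $f_a$ are positive and smooth, with bounded derivatives.

Fix *target rows* $I=(x_1,\dots,x_r)\in R_1\times\dots\times R_r$. Let $K_\ell$ be the cluster of $x_\ell$, and put $\mathcal C=\prod_\ell C_{K_\ell}$. For $c\in\mathcal C$, define

$$F_{a,c}(y)=\partial_{(x_1,c_1)}\cdots\partial_{(x_r,c_r)}f_a(y)=\mathbb E_W\Big[\mathbf 1\{h(G)=a\}\prod_\ell W_{(x_\ell,c_\ell)}\Big].$$

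Define the *information matrix* and its mean trace by

$$\Sigma_{cc'}(y)=\sum_a\frac{F_{a,c}(y)F_{a,c'}(y)}{f_a(y)},\qquad\tau=\mathbb E_Y\operatorname{tr}\Sigma(Y).$$

**Lemma 3** (Information in a short code). *We have $0\preceq\Sigma(y)\preceq\mathrm{Id}$. If $I$ is uniform and independent of $X$, then $\mathbb E\tau\le4(s/M)^r$.*

*Proof.* For a unit vector $v\in\mathbb R^{\mathcal C}$, put $p_v=\sum_cv_c\prod_\ell W_{(x_\ell,c_\ell)}$. By Cauchy–Schwarz,

$$v^\top\Sigma v=\sum_a\frac{(\mathbb E_W[\mathbf 1\{h=a\}\,p_v])^2}{f_a}\le\mathbb Ep_v^2=1 .$$

As $I$ and $c$ vary, the numbers $F_{a,c}(y)$ are distinct degree-$r$ Hermite coefficients of an indicator function of $W$ with mean $f_a(y)$. By hypercontractivity with $p=s+1$, their squares sum to at most $s^rf_a^{2-2/(s+1)}$. There are at most $2^s$ codes, so concavity gives

$$\sum_I\operatorname{tr}\Sigma(y)\le s^r\sum_af_a^{1-2/(s+1)}\le s^r\,2^{2s/(s+1)}\le4s^r .$$

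There are $M^r$ choices of $I$. $\square$

For a triple $\xi=(c,c',\alpha)$, write $\widehat\Sigma(\xi)=\mathbb E[\Sigma_{cc'}(Y)H_\alpha(Y)]$. Let $\Gamma_0\le\Gamma$ be the stabilizer of the target rows, and put $U_\ell=(K_\ell\setminus\{x_\ell\})\cup C_{K_\ell}$.

Call $\xi$ *connected* if, for every $\ell$, the nodes $c_\ell$ and $c'_\ell$ are joined by a path inside $U_\ell$ whose edges are cells in the support of $\alpha$. Paths of length zero are allowed.

**Lemma 4** (Connected coefficients are small). *Let $\Theta(y)$ be a symmetric $\mathcal C\times\mathcal C$ matrix function with $0\preceq\Theta\preceq\mathrm{Id}$ and $\mathbb E\operatorname{tr}\Theta=\tau$. Suppose its Hermite coefficients are $\Gamma_0$-invariant. Then for every $k\ge0$,*

$$N_k:=\sum_{\xi\text{ connected},\ |\alpha|=k}\widehat\Theta(\xi)^2\ \le\ (4r)^k\,\tau^{2-2/r}\,(m-1)^{2-r}.$$

*Proof.* Let $\Xi$ be the symmetric matrix function obtained by keeping only these coefficients. We can write

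$$\Xi_{cc'}(Y)=\frac1{\sqrt{k!}}\sum_{e_1,\dots,e_k}T(c,c',e_1,\dots,e_k)\ :\!Y_{e_1}\cdots Y_{e_k}\!:$$

where $T$ is $\Gamma_0$-invariant and symmetric in the cells, and $\|T\|_F^2=N_k$.

**1) Flattenings.** For $0\le j\le k$, view $T$ as a matrix with left index $(c,e_1,\dots,e_j)$ and right index $(c',e_{j+1},\dots,e_k)$. We claim that

$$\|T\|_{\rm op}^2\le\beta N_k,\qquad\beta=4^k(m-1)^{-r}.\tag{9}$$

Let $V_\ell$ and $V'_\ell$ be the nodes of $U_\ell$ that occur in the left and right index, respectively. For a nonzero entry, there is a path from $c_\ell\in V_\ell$ to $c'_\ell\in V'_\ell$, each edge of which lies inside one of the two sets. Hence $V_\ell\cap V'_\ell\ne\emptyset$ for every $\ell$.

Apply a uniform element of $\Gamma_0$ to only one of the two indices. The layers are permuted independently, so all $r$ intersections are nonempty with probability at most

$$\prod_\ell\frac{|V_\ell||V'_\ell|}{m-1}\le\beta .$$

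Here we used $\sum_\ell(|V_\ell|+|V'_\ell|-2)\le2k$ and the inequality $u\le2^{u-1}$ for positive integers $u$.

Now consider the block $T_{OO'}$ indexed by a left orbit $O$ and a right orbit $O'$. In each of its matrix rows and columns, at most a $\beta$ fraction of the entries are nonzero. By invariance, all its rows have the same Euclidean norm, and so do all its columns. Their $\ell_1$ norms are therefore at most

$$\sqrt{\beta|O'|/|O|}\;\|T_{OO'}\|_F\qquad\text{and}\qquad\sqrt{\beta|O|/|O'|}\;\|T_{OO'}\|_F,$$

respectively. Schur's test gives $\|T_{OO'}\|_{\rm op}^2\le\beta\|T_{OO'}\|_F^2$. Summing over blocks proves (9).

**2) The $r$-th moment.** By Wick's formula, $\mathbb E\operatorname{tr}\Xi^r$ is $(k!)^{-r/2}$ times a sum of contractions of $r$ copies of $T$. The $\mathcal C$-indices are contracted around a cycle, and the cell indices are paired between different copies. The number of pairings, multiplied by $(k!)^{-r/2}$, is the $r$-th moment of the univariate polynomial $H_k$. By hypercontractivity, this is at most $(r-1)^{kr/2}$.

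Evaluate a contraction one copy at a time, in cyclic order. The first copy is a vector of norm $\sqrt{N_k}$. Each intermediate copy maps the indices it shares with earlier copies to those it shares with later copies. It thus acts as a flattening from step 1, tensored with an identity. The last copy is an inner product with a vector of norm $\sqrt{N_k}$. Hence

$$\mathbb E\operatorname{tr}\Xi^r\le(r-1)^{kr/2}\,\beta^{(r-2)/2}\,N_k^{r/2}.$$

**3) Duality.** Since $r$ is even, Hölder's inequality for Schatten norms and for expectations gives

$$N_k=\mathbb E\operatorname{tr}(\Theta\Xi)\le\big(\mathbb E\operatorname{tr}\Theta^{r/(r-1)}\big)^{1-1/r}\big(\mathbb E\operatorname{tr}\Xi^r\big)^{1/r}\le\tau^{1-1/r}(r-1)^{k/2}\beta^{1/2-1/r}N_k^{1/2}.$$

The last step uses $0\preceq\Theta\preceq\mathrm{Id}$. Rearranging proves the lemma. $\square$

### B.4 The Codes Are Indistinguishable

**Lemma 5.** *Suppose $\theta:=s/(M\sqrt{m-1})\le1$. For every deterministic $s$-bit encoder, the laws of $(h(G),h(G'))$ under $\mu_0$ and $\mu_1$ are within total variation distance $5M\sqrt m\,\theta^{r/2}$.*

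*Proof.* **1) Change one chain.** Order $R_1$ uniformly at random, which also orders the chains. Pass from $\mu_0$ to $\mu_1$ in $M$ steps, each changing the angle law of one chain from $\nu_0$ to $\nu_1$.

Fix a step. Let $I=(x_1,\dots,x_r)$ be the chain being changed, and let $J=\sigma I$. Define $f_a,F_{a,c},\Sigma,\tau$ from $(X,I)$ as in B.3. Define $f'_{a'},F'_{a',c},\Sigma',\tau'$ in the same way for $G'$, from $(X',J)$.

The tuple $I$ is uniform and independent of $X$. The tuple $J$ is uniform and independent of $X'$. Lemma 3 gives

$$\mathbb E\tau,\ \mathbb E\tau'\le4\theta^r(m-1)^{r/2}.\tag{10}$$

Until step 6, condition on the ordering and on $\lambda,X,I,J$. The functions $\Sigma$ and $\Sigma'$ are then fixed, and $\sigma$ is uniform on the coset of $\Gamma_0$ that sends $I$ to $J$.

**2) Differentiate in the target angles.** Let $p_{aa'}(t)$ be the probability of the codes $(a,a')$ when the target rows have angles $t=(t_1,\dots,t_r)$. By (4), this step changes the probability of $(a,a')$ by

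$$-\mathrm{Re}\ \mathbb E_{t\sim\nu_0}\Big[p_{aa'}(t)\prod_\ell e^{\mathrm ij_0\cos t_\ell}\Big].$$

The function $e^{\mathrm ij_0\cos t}$ has mean zero, so it has a periodic primitive bounded by $\pi$. Integrating by parts in each angle bounds the $\ell_1$ distance between the two laws by

$$\sup_t\sum_{a,a'}\big|\pi^r\partial_{t_1}\cdots\partial_{t_r}p_{aa'}(t)\big|.$$

Fix $t$. The angle $t_\ell$ affects only cells in row $x_\ell$, so Price's formula gives

$$\pi^r\partial_{t_1}\cdots\partial_{t_r}p_{aa'}=\mathbb E\sum_{c\in\mathcal C}D_c\,F_{a,c}(Y)\,F'_{a',\sigma c}(Y'),\qquad D_c=\prod_\ell\pi\,\partial_{t_\ell}\kappa_{(x_\ell,c_\ell)}.$$

Note that $|D_c|\le1$. Apply Cauchy–Schwarz with the weights $f_a(Y)f'_{a'}(Y')$, which sum to one. The $\ell_1$ distance is then at most $\sup_t\sqrt{\mathcal I}$, where

$$\mathcal I=\mathbb E\sum_{c,c'}D_cD_{c'}\,\Sigma_{cc'}(Y)\,\Sigma'_{\sigma c,\sigma c'}(Y').$$

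By Hermite orthogonality,

$$\mathcal I=\mathbb E_\sigma\sum_{\xi=(c,c',\alpha)}\chi_\sigma(\xi)\,\widehat\Sigma(\xi)\,\widehat\Sigma'(\sigma\xi),\qquad\chi_\sigma(\xi)=\mathbb E[D_cD_{c'}\kappa^\alpha\mid\sigma].\tag{11}$$

The last expectation is over all angles except the target angles. The sum converges absolutely by Cauchy–Schwarz.

**3) Remove the dependence within other chains.** Let $\chi(\xi)$ be the same expectation with all non-target angles independent and uniform. It does not depend on $\sigma$, and it is $\Gamma_0$-invariant. Both $|\chi|$ and $|\chi_\sigma|$ are at most $(8r)^{-|\alpha|}$.

Any $r-1$ angles of a chain are independent and uniform. So $\chi_\sigma(\xi)=\chi(\xi)$ unless the support of $\alpha$ touches all $r$ rows of some non-target chain. Call this event *bad*.

A fixed $\alpha$ touches at most $2^{|\alpha|}$ tuples $(x'_1,\dots,x'_r)$ of non-target rows with one row in each layer. Such a tuple is a chain only if $\sigma x'_\ell=\lambda x'_{\ell+1}$ for all $\ell<r$, which has probability at most $(m-1)^{1-r}$. The bad event thus has probability at most $2^{|\alpha|}(m-1)^{1-r}$.

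The same bound holds when $\sigma\alpha$ is fixed instead. For a tuple $(y'_1,\dots,y'_r)$ of rows outside $J$, the conditions become $\sigma\lambda^{-1}y'_\ell=y'_{\ell+1}$.

Apply $2|uv|\le u^2+v^2$ to the two Hermite coefficients in (11), and reindex the second resulting sum by $\sigma\xi$. Replacing $\chi_\sigma$ by $\chi$ then changes $\mathcal I$ by at most

$$(m-1)^{1-r}\big(\mathbb E\operatorname{tr}\Sigma^2+\mathbb E\operatorname{tr}\Sigma'^2\big)\le(m-1)^{1-r}(\tau+\tau').\tag{12}$$

**4) Reflect.** We claim that $\chi(\xi)=0$ unless $\xi$ is connected. Suppose $c_\ell$ and $c'_\ell$ lie in different components of the support of $\alpha$ inside $U_\ell$. Reflect every angle in the component of $c_\ell$ by $\varphi\mapsto2t_\ell-\varphi$. This preserves the uniform law.

An angle cell of the support that meets this component either lies inside it or ends at the target row $x_\ell$. Its angle difference therefore only changes sign. Since $\kappa_e$ is an even function of that difference, and is constant on plain cells, $\kappa^\alpha$ is unchanged. The factor $D_{c'}$ is also unchanged. The factor $D_c$ changes sign, because the derivative of an even function is odd. This proves the claim.

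**5) Sum the connected terms.** Define $\Theta$ and $\Theta'$ by

$$\widehat\Theta(\xi)=\mathbb E_{\gamma\in\Gamma_0}\widehat\Sigma(\gamma\xi),\qquad\widehat\Theta'(\xi)=\mathbb E_\sigma\widehat\Sigma'(\sigma\xi).$$

These are averages of relabeled copies of $\Sigma$ and $\Sigma'$. They satisfy the hypotheses of Lemma 4, with mean traces $\tau$ and $\tau'$.

Since $\chi$ and $\widehat\Theta'$ are $\Gamma_0$-invariant, (11) with $\chi$ in place of $\chi_\sigma$ equals $\sum_\xi\chi(\xi)\widehat\Theta(\xi)\widehat\Theta'(\xi)$. By step 4, Cauchy–Schwarz in each degree, and Lemma 4, this is at most

$$\sum_{k\ge0}(8r)^{-k}(4r)^k(\tau\tau')^{1-1/r}(m-1)^{2-r}.$$

Together with (12), this gives, for every $t$,

$$\mathcal I\le2(\tau\tau')^{1-1/r}(m-1)^{2-r}+(\tau+\tau')(m-1)^{1-r}.$$

**6) Average.** Remove the conditioning. By Cauchy–Schwarz, Jensen's inequality, and (10), the $\ell_1$ distance for one step is at most

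$$4\sqrt2\,\theta^{r-1}\sqrt{m-1}+\sqrt8\,\theta^{r/2}(m-1)^{1/2-r/4}\le9\sqrt m\,\theta^{r/2}.$$

Total variation is half the $\ell_1$ distance, and there are $M$ steps. $\square$

### B.5 Completing the Proof

Suppose an $r^{-12}$-accurate model has $s<r^{-5}n^{1-4/r}\sqrt\Delta$. Extend its encoder arbitrarily to all graphs on $[n]$. By (3) and the definition of $m$, we have $M\sqrt{m-1}\ge r^{-5}n\sqrt\Delta$, so $\theta\le n^{-4/r}$.

By Lemma 5, for every seed, the laws of the codes under $\mu_0$ and $\mu_1$ are within total variation distance

$$5M\sqrt m\,n^{-2}\le5n^{-1/2}.$$

The same bound therefore holds for the laws of the prediction after averaging over the seed.

On the other hand, Lemma 2 and accuracy imply that the event $\widehat{\mathsf D}>D_*$ has probability at least $0.66$ under $\mu_0$ and at most $0.34$ under $\mu_1$. Since $n\ge r_0^{20}$, this is a contradiction. $\blacksquare$
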